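# On a randomized threshold method and the complexity of Lipschitz quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Konnov and Pini proved that threshold descent solves a class of nonconvex quasi-equilibrium problems in metric spaces. Their method searches entire feasible sets, and their theorem gives no rate. We present a randomized threshold method that uses finitely many local probes per stage and has the same convergence property under their assumptions. We then find the exact order of the number of probes needed for an $\varepsilon$-solution, when the space is compact and regular of dimension $s>1$ and the bifunction is uniformly Lipschitz in its second variable. If the costs of feasible paths are uniformly bounded below, the order is $\varepsilon^{-(s+1)}$. If the bifunction is also cyclically antimonotone, it is $\varepsilon^{-s}$. The new method attains both orders in expectation. In the second case its uphill moves are indispensable: the best order for methods that probe only at points reached by descent is $\varepsilon^{-s-s/(s+1)}$.

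**Key words:** Quasi-equilibrium problems; threshold methods; cyclic antimonotonicity; convergence; oracle complexity

**MSC:** 90C33, 65K05, 90C60

## 1 Introduction

In a quasi-equilibrium problem one looks for a state from which no admissible move has negative cost, the admissible moves being dependent on the state. Quasi-variational inequalities, generalized Nash games and the relative optimization problems of Konnov [10] have this form. Methods based on gap functions [4] rely on convexity and monotonicity conditions. Without convexity, existence results can be derived from Ekeland's principle [6, 7], but they do not tell how hard it is to find a solution.

The work closest to ours is that of Bianchi, Konnov and Pini [3], which builds on [10]. Their threshold descent method (TDM) makes moves of cost less than $-\delta$ as long as there are any, and then lowers $\delta$. Their main result [3, Theorem 1] states that the points at which $\delta$ is lowered have limit points, all of which are solutions. Each reduction of $\delta$ requires checking an inequality on a whole feasible set, and no estimate of the work is given. We know of no later complexity result for this class.

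In this paper we give a finite and quantitatively optimal form of that theorem. Our method accesses the data through *probes*, each of which returns at most one feasible move and its cost. It follows a feasible trajectory, and occasionally makes a random move that may go uphill. Its convergence holds under assumptions implied by those of [3, Theorem 1].

For the rates, we assume that the space is compact and regular of dimension $s>1$, that the bifunction is uniformly Lipschitz in its second variable, and that path costs are uniformly bounded below. A direct discretization of (TDM) then needs $O(1/\varepsilon)$ searches of $O(\varepsilon^{-s})$ probes each, and we prove that no method has a better worst-case order. For cyclically antimonotone bifunctions, a main class of examples in [3], the new method removes the factor $1/\varepsilon$. In expectation, its entire run costs only a constant times one exhaustive search. We also find the optimal order for descent methods on this class, and it is polynomially worse.

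Several ingredients are borrowed. The decreasing thresholds come from [3, 10]. The search is the usual branch and bound of Lipschitz optimization (see [2] and its references). Bounded uphill moves appear in threshold accepting [8], and random sampling was used by Aldous [1] to shorten local search when objective values are observable. Our descent variant is suggested by graph burning [5]. The main new points are the rule that couples random moves to the scales of the search, and its analysis through a potential that the method never evaluates.

Section 2 describes the methods and their first properties. Section 3 contains the convergence theorem, the upper bounds and the matching lower bounds. Section 4 treats relative optimization problems.

## 2 The randomized threshold method

Let $(X,d)$ be a metric space with closed balls $B(p,r)$, let $F:X\times X\to\mathbb R$, and let $D:X\rightrightarrows X$ satisfy $x\in D(x)$ for all $x$. We study the problem

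$$\text{find } x\in X:\quad F(x,y)\ge 0\quad\forall y\in D(x). \tag{QEP}$$

A point $x$ is an *$\varepsilon$-solution* if $F(x,y)\ge-\varepsilon$ for all $y\in D(x)$. When $F(x,y)=f(x,y)+\mu(y)-\mu(x)$, the problem is denoted by (GQEP). A sequence $\{u_k\}$ is *feasible* if $u_{k+1}\in D(u_k)$ for all $k$. The *cost* of a finite sequence is $\sum_kF(u_k,u_{k+1})$. We write $\operatorname{gr}(D)$ for the graph of $D$, and $[a]_+=\max\{a,0\}$.

We denote by **(BKP)** the assumptions of [3, Theorem 1] on (GQEP):

i. $f$ satisfies **(C1)**: along each infinite feasible sequence, the partial sums of $\sum_k f(u_k,u_{k+1})$ are bounded below;

ii. $f(x,x)=0$, and $f$ is Brezis pseudomonotone: if $x_n\to x$ and $\liminf f(x_n,x)\ge0$, then $\limsup f(x_n,y)\le f(x,y)$ for all $y$;

iii. $|f(x,y)-f(x,z)|\le h(x)d(y,z)$, with $h$ positive and locally bounded;

iv. $\mu$ is continuous and has compact sublevel sets (so it is bounded below);

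v. $D$ is lower semicontinuous: if $x_n\to x$ and $y\in D(x)$, then along a subsequence there are $y_n\in D(x_n)$ with $y_n\to y$.

**Definition 1.** A *probe at $x$* is a query $(x,p,r)$ with $p\in X$ and $r\ge0$. The answer is either a point $y\in D(x)\cap B(p,2r)$ together with $F(x,y)$, or the word "empty". The latter is allowed only if $D(x)\cap B(p,r)=\emptyset$. The choice of the answer may depend on the past, but not on future random draws.

For $r=0$, a probe is a feasibility test followed by an evaluation of $F$.

The methods have one parameter $L>0$ and run in stages $l=1,2,\dots$. Stage $l$ uses a nonempty compact set $K_l\subseteq X$; we take $K_l=X$ if $X$ is compact. Put

$$r_j=4^{-j},\qquad \delta_l=Lr_l .$$

For $0\le j\le l$, let $T_j$ be a smallest subset of $K_l$ such that the balls $B(v,r_j/2)$, $v\in T_j$, cover $K_l$. We regard $T_0,\dots,T_l$ as disjoint sets of *nodes*, and call the nodes of $T_l$ *leaves*. Each node of $T_{j+1}$ is given a parent in $T_j$ at distance at most $r_j/2$. Let $w(v)$ be the number of children of $v$. If $v'$ is a child of $v\in T_j$, then

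$$B(v',2r_{j+1})\subseteq B(v,r_j). \tag{1}$$

To *probe $v\in T_j$ at $x$* means to ask $(x,v,r_j)$. The point returned, if any, is denoted by $y_v$. A probed leaf is *successful* if $F(x,y_v)<-\delta_l$.

**Search at $x$.** Probe all nodes of $T_0$. For $j=0,\dots,l-1$, call a probed node $v\in T_j$ *open* if it returned a point with $F(x,y_v)\le3Lr_j$, and probe all children of the open nodes. If no successful leaf has been found, probe all remaining leaves (the *final sweep*). Return $y^*=y_v$ for a successful leaf $v$. If there is none, the search *fails*.

**Method (RTM).** Choose $x_0\in X$. Stage $l$ starts with $t=0$, $z_0=x_{l-1}$ and $S_0=0$.

*Step 1.* Search at $z_t$. If the search fails, set $x_l=z_t$ and begin stage $l+1$. Otherwise let $W_{t,j}$ be the sum of $w(v)$ over the open nodes $v\in T_j$.

*Step 2.* Independently of the past, draw $J_t\in\{0,\dots,l-1,*\}$ with

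$$\mathbb P(J_t=j)=p_j:=\frac{4^{-(l-j)}}{16(l-j)(l-j+1)},\qquad 0\le j<l .$$

If $J_t=j\neq *$ and $W_{t,j}>0$, draw an open node $v\in T_j$ with probability $w(v)/W_{t,j}$ and *propose* $\hat y_t=y_v$. Accept the proposal if

$$S_t+F(z_t,\hat y_t)\le-(t+1)\delta_l/2. \tag{2}$$

*Step 3.* Set $z_{t+1}=\hat y_t$ if a proposal was accepted, and $z_{t+1}=y^*$ otherwise. Set $S_{t+1}=S_t+F(z_t,z_{t+1})$, increase $t$ by one and go to Step 1.

For comparison we also consider a deterministic finite version of (TDM), which looks first near recently visited points.

**Method (OTDM).** Stage $l$ starts at $z_0=x_{l-1}$. At $z_t$, probe the leaves in nondecreasing order of

$$a_t(v)=\min_{0\le k\le t}\{d(v,z_k)+(t-k)r_l\}.$$

At the first successful leaf $v$, move to $z_{t+1}=y_v$. If there is none, set $x_l=z_t$ and begin stage $l+1$. Again $S_t$ denotes the cost of $z_0,\dots,z_t$.

For the rates we shall use the following conditions.

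**(L)** For every $x$, the function $F(x,\cdot)$ is $L$-Lipschitz on $D(x)$.

**(U)** Every finite feasible sequence has cost at least $-\Delta$, where $\Delta$ is a constant.

For (GQEP) with bounded $\mu$, condition (U) amounts to (C1) with a bound independent of the sequence.

**Lemma 1.**

a. In both methods, $S_t\le-t\delta_l/2$.

b. In both methods, if stage $l$ ends, then for each $y\in D(x_l)\cap K_l$ there is $y'\in D(x_l)$ with $d(y,y')\le3r_l$ and $F(x_l,y')\ge-\delta_l$.

c. Under (L), a final sweep never finds a successful leaf.

*Proof.* Part a follows by induction from (2) and the definition of a successful leaf.

For b, take a leaf $v$ with $d(v,y)\le r_l/2$. It was probed at $x_l$, and the answer could not be "empty". Take $y'=y_v$.

For c, a leaf in the final sweep at $x$ has a probed ancestor $v\in T_j$ that is not open. By (1), any point $y$ returned by the leaf lies in $D(x)\cap B(v,r_j)$. In that case $v$ returned a point $y_v$ with $F(x,y_v)>3Lr_j$ and $d(y,y_v)\le3r_j$. Hence $F(x,y)>0$. □

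**Definition 2.** A *potential* is a bounded function $g:X\to\mathbb R$ with $F(x,y)\ge g(y)-g(x)$ on $\operatorname{gr}(D)$. We put $\omega_g(r)=\sup\{|g(x)-g(y)|:d(x,y)\le r\}$.

The constructions in parts a and b of the next lemma are classical; see [12] and [6], respectively.

**Lemma 2.** Let $X$ be compact.

a. Under (U), there is a potential with values in $[0,\Delta]$.

b. Suppose that $F$ is cyclically antimonotone, that is, every closed finite sequence in $X$ has nonnegative cost. If every $F(x,\cdot)$ is $L$-Lipschitz on $X$, there is an $L$-Lipschitz potential.

c. Suppose that (L) holds, that closed feasible sequences have nonnegative cost, and that for some $\rho>0$ we have $F(x,x)=0$ and $B(x,\rho)\subseteq D(x)$ for all $x$. Then (U) holds and there is a Lipschitz potential.

*Proof.* a. Let $-g(x)$ be the infimum of the costs of the finite feasible sequences starting at $x$, including the one with no move. Then $0\le g\le\Delta$, and $g(x)\ge g(y)-F(x,y)$ for $y\in D(x)$.

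b. Fix $x_0$, and let $g(y)$ be the infimum of the costs of all sequences from $x_0$ to $y$ with at least one move. Then $g(y)\ge-F(y,x_0)$ and $g(y)\le g(x)+F(x,y)$. As a finite-valued infimum of $L$-Lipschitz functions, $g$ is $L$-Lipschitz.

c. Partition $X$ into $n$ sets of diameter at most $\rho$. A feasible sequence whose endpoints lie in the same set can be closed by a move of cost at most $L\rho$, so it costs at least $-L\rho$. Split an arbitrary finite feasible sequence by going to its last visit to the current set, making one move, and repeating. This gives at most $n$ pieces of the above kind and at most $n$ single moves. Thus (U) holds with $\Delta=nL(\rho+\operatorname{diam}X)$. The potential of part a satisfies $|g(x)-g(y)|\le Ld(x,y)$ when $d(x,y)\le\rho$. It is therefore Lipschitz with constant $\max\{L,\Delta/\rho\}$. □

## 3 Convergence and complexity for quasi-equilibrium problems

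### 3.1 Convergence

If $X$ is not compact, we take $K_l=\{x:\mu(x)\le\mu(x_0)+l\}$ in the next theorem.

**Theorem 1.** Assume that:

i. $F(x,y)\ge f(x,y)+\mu(y)-\mu(x)$ on $\operatorname{gr}(D)$, where $f$ satisfies (C1) and $\mu$ is continuous with compact sublevel sets;

ii. $F$ is upper semicontinuous on $\operatorname{gr}(D)$;

iii. $D$ is lower semicontinuous.

Then, for every $L>0$ and every run of (RTM) or (OTDM), each stage ends after finitely many probes. The sequence $\{x_l\}$ has limit points, and each of them solves (QEP). In particular, this holds for (GQEP) under (BKP).

*Proof.* If stage $l$ were infinite, Lemma 1a would give

$$\sum_{k<t}f(z_k,z_{k+1})\le-t\delta_l/2+\mu(z_0)-\inf\mu\to-\infty,$$

contrary to (C1).

Join the stages into one feasible sequence $\{u_n\}$, finite or infinite. Its initial segments have nonpositive cost, and their $f$-sums have a lower bound $C$. Hence $\mu(u_n)\le\mu(x_0)-C$, and $\{x_l\}$ lies in a compact set.

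Let $\bar x$ be a limit point of $\{x_l\}$ and let $y\in D(\bar x)$. Along a subsequence, $x_l\to\bar x$ and there are $y_l\in D(x_l)$ with $y_l\to y$. Eventually $y_l\in K_l$. Lemma 1b gives $y_l'\in D(x_l)$ with $y_l'\to y$ and $F(x_l,y_l')\ge-\delta_l$. By ii, $F(\bar x,y)\ge0$.

Finally, (BKP) implies ii, by an argument from [3, Section 2]. If $(x_n,y_n)\to(x,y)$, then $f(x_n,x)\ge-h(x_n)d(x_n,x)\to0$. Therefore $\limsup f(x_n,y_n)=\limsup f(x_n,y)\le f(x,y)$. □

### 3.2 Upper bounds

From now on $X$ is compact. Let $N(r)$ be the least number of balls of radius $r$ covering $X$, and put $N_j=|T_j|=N(r_j/2)$. Let $Q_l$ be the number of probes in stage $l$.

If there is a potential $g$, every stage of either method ends, because $-t\delta_l/2\ge S_t\ge g(z_t)-g(z_0)$. If (L) also holds, Lemma 1b shows that

$$x_l \text{ is a } 4Lr_l\text{-solution}. \tag{3}$$

To obtain an $\varepsilon$-solution, we stop after the first stage with $4Lr_l\le\varepsilon$.

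We need the maximal ergodic inequality [9, Chapter 6]: if $\xi_1,\xi_2,\dots$ are independent, identically distributed, nonnegative and integrable, then

$$\mathbb P\Big(\sup_{n\ge1}\frac{\xi_1+\dots+\xi_n}{n}>\lambda\Big)\le\frac{\mathbb E\xi_1}{\lambda}\qquad(\lambda>0). \tag{4}$$

**Theorem 2.** Let $X$ be compact, let (L) hold, and let $g$ be any potential. Then (RTM) satisfies

$$\mathbb E Q_l\le\sum_{j=0}^lN_j+4(N_0+1)\sum_{j=0}^{l-1}\frac{N_{j+1}}{p_j}\Big(2+\frac{\omega_g(4r_j)}{4Lr_j}\Big). \tag{5}$$

Suppose in addition that $N(r)\le Ar^{-s}$ for $0<r\le1$, with $s>1$, and that $\omega_g(r)\le\Lambda r^\alpha$ for $r>0$, with $0\le\alpha\le1$. Then (RTM) always reaches an $\varepsilon$-solution, and the expected number of probes is

$$O\big(\varepsilon^{-(s+1-\alpha)}\big)\qquad(0<\varepsilon\le1).$$

The constant depends only on $A,s,L,\Lambda$. The method does not use $g$, $\alpha$ or $\Lambda$.

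*Proof.* Fix a stage $l$ and condition on the preceding ones. Write $\delta=\delta_l$, and let $\tau$ be the number of moves in the stage. Denote by $y_v^t$ the point returned by node $v$ at time $t$. We may suppose that $J_t$ is drawn for every $t\ge0$, even after the stage has ended.

*Favourable times.* Put $\xi_t=4Lr_j$ if $J_t=j\ne *$, and $\xi_t=0$ if $J_t=*$. Then

$$\mathbb E\xi_t=\frac{\delta}{4}\sum_{i=1}^{l}\frac1{i(i+1)}\le\frac\delta4 .$$

If $t<\tau$, $J_t=j$ and $v\in T_j$ is open at time $t$, then $F(z_t,y_v^t)\le3Lr_j\le\xi_t-\delta$. Since a move to $y^*$ costs less than $-\delta$, we have $F(z_t,z_{t+1})\le\xi_t-\delta$ for all $t<\tau$.

Call $t$ *favourable* if

$$\xi_{t+1}+\dots+\xi_u\le(u-t)\delta/2\qquad\text{for all }u>t.$$

This event is independent of everything up to and including the choice of $z_{t+1}$. By (4), its probability is at least $1/2$.

Suppose that $t<u<\tau$, that $t$ is favourable, that $J_u=j$, and that $v\in T_j$ is open at time $u$. Then

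$$S_u-S_{t+1}+F(z_u,y_v^u)\le\sum_{k=t+1}^u(\xi_k-\delta)\le-\frac{(u-t)\delta}2\le-\xi_u=-4Lr_j. \tag{6}$$

Together with $S_{t+1}\le-(t+1)\delta/2$, this gives $S_u+F(z_u,y_v^u)\le-(u+1)\delta/2$. So *every proposal made after a favourable time is accepted*. Moreover, the left side of (6) is the cost of a feasible sequence from $z_{t+1}$ to $y_v^u$. Hence

$$g(y_v^u)\le g(z_{t+1})-4Lr_j. \tag{7}$$

*A node is charged only a few times.* Fix $j<l$. Say that $v\in T_j$ is *charged* at time $t<\tau$ if $t$ is favourable, $J_t=j$, a proposal $\hat y_t$ is made, $v$ is open, and

$$g(y_v^t)\ge g(\hat y_t).$$

Let $v$ be charged at times $t_1<\dots<t_q$. The proposals at $t_2,\dots,t_q$ are accepted. For $2\le i<q$, (7) therefore gives

$$g(y_v^{t_{i+1}})\le g(\hat y_{t_i})-4Lr_j\le g(y_v^{t_i})-4Lr_j .$$

All the points $y_v^{t_i}$ lie in $B(v,2r_j)$. Consequently

$$q\le q_j:=2+\frac{\omega_g(4r_j)}{4Lr_j}.$$

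Let $C_t$ be the sum of $w(v)$ over the nodes of $T_j$ charged at time $t$, with $C_t=0$ for $t\ge\tau$. Since $\sum_{v\in T_j}w(v)=N_{j+1}$, every run satisfies

$$\sum_tC_t\le q_jN_{j+1}. \tag{8}$$

*Expensive searches produce large charges.* Condition on the history up to the end of the search at time $t$, and suppose that $t<\tau$ and $W_{t,j}>0$. By the independence noted above, the conditional expectation of $C_t$ is at least

$$\frac{p_j}{2}\sum_{v,v'}\frac{w(v)w(v')}{W_{t,j}}\,\mathbf 1\{g(y_v^t)\ge g(y_{v'}^t)\}\ \ge\ \frac{p_j}{4}W_{t,j}.$$

Here $v,v'$ range over the open nodes of $T_j$, and the inequality follows by symmetry in $v$ and $v'$. Summing over $t$ and using (8), we obtain

$$\mathbb E\sum_{t<\tau}W_{t,j}\le\frac{4q_jN_{j+1}}{p_j}. \tag{9}$$

*Counting the probes.* By Lemma 1c, a search at a time $t<\tau$ has no final sweep. Thus $W_{t,0}\ge1$, and the search uses $N_0+\sum_jW_{t,j}\le(N_0+1)\sum_jW_{t,j}$ probes. The last search uses at most $\sum_{j\le l}N_j$ probes. Now (5) follows from (9).

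For the last assertion, put $i=l-j$. Then

$$\frac{N_{j+1}}{p_j}\le16\cdot8^sA\,r_l^{-s}\,i(i+1)4^{-i(s-1)},\qquad q_j\le\Big(2+\frac\Lambda L\Big)r_l^{\alpha-1}.$$

Since $s>1$, the series $\sum_i i(i+1)4^{-i(s-1)}$ converges. Hence $\mathbb EQ_l=O(r_l^{-(s+1-\alpha)})$. Summing over the stages and using (3) completes the proof. □

Pure descent also benefits from a Lipschitz potential, though to a lesser extent.

**Theorem 3.** Let $X$ be compact with $N(r)\le Ar^{-s}$ for $0<r\le1$, where $s>0$, and let (L) hold. Then (OTDM) reaches an $\varepsilon$-solution with

a. $O(\varepsilon^{-(s+1)})$ probes, if (U) holds;

b. $O(\varepsilon^{-s-s/(s+1)})$ probes, if there is an $L$-Lipschitz potential.

*Proof.* Under (U), we have $Q_l\le(1+\Delta/\delta_l)N_l$. This gives a.

For b, fix a stage and write $r=r_l$. Each move lowers the potential by more than $Lr$, so

$$d(z_k,z_{k'})\ge|k-k'|\,r. \tag{10}$$

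Let $\eta\ge2r$. Call the move at time $t$ *short* if its successful leaf $v$ has $a_t(v)\le\eta$, and *long* otherwise.

Suppose that a leaf $v$ is probed during short moves at times $t\le t'$. Then $a_t(v)\le\eta$ and $a_{t'}(v)\le\eta$. Let $k\le t$ and $k'\le t'$ attain these two minima. By (10),

$$(t'-t)r\le(t'-k')r+(k'-k)r\le(t'-k')r+d(v,z_{k'})+d(v,z_k)\le2\eta .$$

So each leaf is probed during at most $2\eta/r+1$ short moves.

Suppose now that the move at time $t$ is long, with successful leaf $v$. Since $d(v,z_{t+1})\le2r$, (10) gives, for every $k\le t$,

$$\eta<d(z_{t+1},z_k)+2r+(t-k)r\le2d(z_{t+1},z_k)+r .$$

The endpoints of the long moves are thus at mutual distances greater than $\eta/4$, so there are at most $N(\eta/8)$ of them. Including the last search,

$$Q_l\le N_l\big(2\eta/r+2+N(\eta/8)\big).$$

Take $\eta=2r^{1/(s+1)}$ and sum over the stages. □

### 3.3 Optimality

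**Definition 3.** A compact metric space is *$s$-regular* if there are $a,A>0$ such that, whenever $0<r\le R\le1$, we have $N(r)\le Ar^{-s}$ and every ball of radius $R$ contains at least $a(R/r)^s$ points at mutual distances at least $r$.

Examples are the cube $[0,1]^s$, compact Riemannian manifolds of dimension $s$, and all compact Ahlfors $s$-regular spaces.

Fix $X$, a starting point $x_0$, and $L,\Delta>0$. Let $\mathcal G$ be the class of problems (GQEP) that satisfy (BKP) and (U) and for which every $F(x,\cdot)$ is $L$-Lipschitz on $X$. Let $\mathcal A\subseteq\mathcal G$ consist of those with cyclically antimonotone $f$.

A *method* may be randomized. It knows $X,x_0,L,\Delta,\varepsilon$, and learns about $F$ and $D$ only through probes. It must output an $\varepsilon$-solution with probability at least $2/3$, for every problem of the class and all admissible answers. The *complexity* of a class is the infimum, over methods, of the worst-case expected number of probes.

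**Definition 4.** Declare $x_0$ to be *reached*. Declare $y$ reached when a probe at a reached point $x$ returns $y$ with $F(x,y)\le0$. A *descent method* probes only at reached points and outputs a reached point.

This includes (OTDM), and any implementation of (TDM) that probes at its current or earlier iterates.

**Theorem 4.** Let $X$ be $s$-regular with $s>1$. As $\varepsilon\to0$, the complexities have the following orders.

| Class | All methods | Descent methods |
|---|---|---|
| $\mathcal G$ | $\Theta(\varepsilon^{-(s+1)})$ | $\Theta(\varepsilon^{-(s+1)})$ |
| $\mathcal A$ | $\Theta(\varepsilon^{-s})$ | $\Theta(\varepsilon^{-s-s/(s+1)})$ |

Method (RTM) attains both orders for all methods, and (OTDM) attains both orders for descent methods.

*Proof.* The upper bounds follow from Lemma 2a,b, from Theorem 2 with $\alpha=0$ and $\alpha=1$, and from Theorem 3.

For the lower bounds we rescale $F$, $\Delta$ and $\varepsilon$ so that $L=2$. We take $\varepsilon$ small, $\mu=0$ and $f=F$. Upper semicontinuity of every $F(\cdot,y)$ implies Brezis pseudomonotonicity, so we check the former.

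In each case we construct a random problem with finitely many outcomes, and a rule for the answers, such that every deterministic method succeeds within $q$ probes with probability at most $1/2$. By averaging, as in [13], every randomized method then needs at least $q/6$ probes in expectation on some problem.

*Class $\mathcal A$, all methods.* This is the classical bound of global optimization [11]. Take $n=\Omega(\varepsilon^{-s})$ points at mutual distances at least $5\varepsilon$, and choose one of them, $b$, uniformly. Put

$$D\equiv X,\qquad F(x,y)=\nu(y)-\nu(x),\qquad \nu(y)=-[2\varepsilon-d(y,b)]_+ .$$

Answer $(x,p,r)$ with $y=p$. All $\varepsilon$-solutions lie in $B(b,2\varepsilon)$, and the value returned is $0$ unless $x$ or $p$ lies in this ball. The probability of success within $q$ probes is therefore at most $(2q+1)/n$. We can take $q=\lfloor n/8\rfloor$.

*Class $\mathcal G$, all methods.* Take $2n=\Omega(\varepsilon^{-s})$ points $c_{\sigma,i}$, with $\sigma\in\{0,1\}$ and $1\le i\le n$, at mutual distances at least $5\varepsilon$. Let $H=\lfloor\Delta/(2\varepsilon)\rfloor$. Balls of positive radius are infinite, so in each $B(c_{\sigma,i},\varepsilon/2)$ we can choose a group $G_{\sigma,i}$ of $H$ distinct points $z(k,\sigma,i)$, $k\in\mathbb Z/H\mathbb Z$. The groups have diameter at most $\varepsilon$ and mutual distances at least $4\varepsilon$. Let $Z$ be their union.

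Choose a row $k^*$ and, for each row $k$, a column $i_k$, all uniformly and independently. Put $e(k,i)=1$ if $k\ne k^*$ and $i=i_k$, and $e(k,i)=0$ otherwise. For $x=z(k,\sigma,i')$ define

$$D(x)=\{x\}\cup\{z(k+e(k,i),1-\sigma,i):1\le i\le n\},$$

$$F(x,y)=\begin{cases}-[2\varepsilon-d(y,z(k+1,1-\sigma,i_k))]_+,&k\ne k^*,\\ 0,&k=k^*.\end{cases}$$

For $x\notin Z$ put $D(x)=\{x\}\cup Z$ and $F(x,y)=-\min\{2\varepsilon,d(x,y)\}$.

Every $F(x,\cdot)$ is $1$-Lipschitz, vanishes at $x$, and is at least $-2\varepsilon$. Hence $F(x,y)\ge-\min\{2\varepsilon,d(x,y)\}$, with equality for $x$ outside the finite set $Z$. So $F(\cdot,y)$ is upper semicontinuous. The map $D$ is lower semicontinuous, since $D(x)\subseteq Z\subseteq D(x')$ for $x\in Z$ and $x'\notin Z$.

A feasible sequence enters $Z$ at most once and never leaves it. Inside $Z$, a move either keeps $k$ at cost $0$, or passes from $k\ne k^*$ to $k+1$ at cost $-2\varepsilon$. The total cost is thus at least $-2\varepsilon H\ge-\Delta$, and the problem belongs to $\mathcal G$. Its $\varepsilon$-solutions are exactly the points $z(k^*,\sigma,i)$.

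Each probe $(x,p,r)$ can be answered by reading at most one entry of $e$. No entry is needed if $x\notin Z$, or if $x\in B(p,r)$, in which case we return $x$. Otherwise let $x=z(k,\sigma,i')$. If $B(p,r)$ meets none of the groups $G_{1-\sigma,i}$, answer "empty". If it meets some, take the least such $i$ and put $y=z(k+e(k,i),1-\sigma,i)$. Return $y$, with value $-2\varepsilon e(k,i)$, if $y\in B(p,2r)$, and answer "empty" if not. This is clearly admissible when only one of these groups is met. If two are met, then $r\ge2\varepsilon$, so $y\in B(p,2r)$ and the answer is again admissible.

A successful method therefore identifies $k^*$ after reading at most $q$ entries. Run it, for at most $q$ readings, on the matrix $e^0(k,i)=\mathbf 1\{i=i_k\}$, which is independent of $k^*$. Let $U$ be the set of rows in which it finds the entry $1$. The runs on $e$ and $e^0$ coincide unless $k^*\in U$. So the probability of success is at most $(\mathbb E|U|+1)/H$.

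Given the other rows, the readings in row $k$ are predetermined until $i_k$ is found. Thus $i_k$ is found within the first $n/4$ of them with probability at most $1/4$. At most $4q/n$ rows receive more readings than that. Hence $\mathbb E|U|\le H/4+4q/n$. For $H\ge8$ we can take

$$q=\lfloor Hn/32\rfloor=\Omega(\varepsilon^{-(s+1)}).$$

This bound applies in particular to descent methods.

*Class $\mathcal A$, descent methods.* Put $\eta=\varepsilon^{1/(s+1)}$ and $M=\lfloor\kappa\eta^{-s}\rfloor$, where $\kappa=\frac12\min\{1,a4^{-s}\}$. Then $2\varepsilon M\le\eta$. Choose $M+1$ points at mutual distances at least $4\eta$, and discard one nearest to $x_0$. The remaining points $c_1,\dots,c_M$ are at distance at least $2\eta$ from $x_0$. In each $B(c_i,\eta/2)$ choose a set $Z_i$ of $m=\lceil a(\eta/(14\varepsilon))^s\rceil$ points at mutual distances at least $7\varepsilon$.

Let $b_0=x_0$. For $k=0,\dots,M-1$, choose $b_{k+1}$ uniformly from the union of the sets $Z_i$ not yet used. For small $\varepsilon$, the balls $B_k=B(b_k,3\varepsilon)$ are at mutual distances at least $\eta$. The function

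$$g(y)=\max_{0\le k\le M}[2\varepsilon(M-k)-\operatorname{dist}(y,B_k)]_+$$

is $1$-Lipschitz, takes values in $[0,\eta]$, and equals $2\varepsilon(M-k)$ on $B_k$. The function

$$g_k(y):=[g(y)-2\varepsilon(M-k)]_+=\max_{0\le i\le k}[2\varepsilon(k-i)-\operatorname{dist}(y,B_i)]_+$$

depends only on $b_0,\dots,b_k$. Let $D\equiv X$. For $x\in B_k$ with $k<M$, put

$$F(x,y)=\min\big\{d(x,y),\ \varepsilon+g_k(y)-[3\varepsilon-d(y,b_{k+1})]_+\big\}. \tag{11}$$

For all other $x$, put $F(x,y)=g(y)-g(x)$.

Both terms of the minimum in (11) are at least $g(y)-g(x)$. For the first, this is the Lipschitz property. For the second, it is clear if $y\notin B_{k+1}$, while for $y\in B_{k+1}$ we have $g(y)-g(x)=-2\varepsilon$. So $F$ is cyclically antimonotone, and (U) holds once $\eta\le\Delta$.

Also $F(x,x)=0$, and $F(x,\cdot)$ is $2$-Lipschitz. The function $F(\cdot,y)$ is obtained from a continuous function by replacing it, on finitely many disjoint closed sets, by continuous functions that are no smaller. It is therefore upper semicontinuous, and the problem belongs to $\mathcal A$.

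Answer each probe with $y=p$. For $x\in B_k$ with $k<M$, we have $F(x,b_{k+1})=-2\varepsilon$, so $x$ is not an $\varepsilon$-solution. Moreover, $F(x,y)\le0$ only if $y=x$ or $y\in B_{k+1}$. A successful descent method must thus complete phases $k=0,\dots,M-1$, where phase $k$ ends with the first probe having $x\in B_k$ and $p\in B_{k+1}$.

Before phase $k$ ends, all answers depend only on $b_0,\dots,b_k$. Given these points, $B_{k+1}$ is uniform among $(M-k)m$ disjoint balls. Each of the first $\lceil M/2\rceil$ phases therefore ends within $Mm/8$ probes with probability at most $1/4$. By Markov's inequality, the probability that at least half of them do so is at most $1/2$. Hence we can take

$$q=\lfloor M^2m/32\rfloor=\Omega(\varepsilon^{-s}\eta^{-s})=\Omega(\varepsilon^{-s-s/(s+1)}).\qquad\square$$

**Remark 1.**

a. For $s=\alpha=1$, estimate (5) gives $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ probes. We do not claim that this bound, or the bound of Theorem 2 for $0<\alpha<1$, is optimal. We also do not know whether a deterministic method can attain $O(\varepsilon^{-s})$ on $\mathcal A$.

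b. Only probes are counted; the construction of the sets $T_j$ is not. The lower bound for $\mathcal G$ uses the tolerance in Definition 1. The two lower bounds for $\mathcal A$ hold with $D\equiv X$ and ordinary evaluations of $F$.

c. The vector problems of [3, Section 3.2] are treated there through $F(x,y)=\max_i\{f_i(x,y)+\mu_i(y)-\mu_i(x)\}$. For this bifunction, assumption i of Theorem 1 needs to hold for only one component. Likewise, a potential for one component is a potential for $F$.

## 4 Application to relative optimization problems

In the model of [10] and [3, Section 4], a system in state $x$ can move to any $y$ in a trust region $D(x)$. It pays $c(x,y)$ for the move, and estimates the utility of $y$ as $\varphi(x,y)$. The true utility of $y$ is $\varphi(y,y)$. The equilibrium states are the solutions of (QEP) with

$$F(x,y)=c(x,y)-\varphi(x,y)+\varphi(x,x),\qquad y\in D(x). \tag{12}$$

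When the trust regions contain balls of a fixed radius, the order $\varepsilon^{-s}$ can be obtained from a condition on feasible cycles alone.

**Theorem 5.** Let $X$ be compact with $N(r)\le Ar^{-s}$ for $0<r\le1$, where $s>1$. Assume that:

i. for some $\rho>0$, we have $B(x,\rho)\subseteq D(x)$ for all $x$;

ii. for all $x$, $c(x,x)=0$ and $c(x,\cdot)-\varphi(x,\cdot)$ is $L$-Lipschitz on $D(x)$;

iii. along every closed feasible sequence, the total overestimate of utility does not exceed the total expense:
$$\sum_k\big(\varphi(u_k,u_{k+1})-\varphi(u_{k+1},u_{k+1})\big)\le\sum_kc(u_k,u_{k+1}).$$

Then (RTM), applied to (12) from any initial state, follows a feasible trajectory to an $\varepsilon$-solution. It probes only at the current state, and uses $O(\varepsilon^{-s})$ probes in expectation. If moreover $D$ is lower semicontinuous and $F$ is upper semicontinuous on $\operatorname{gr}(D)$, then $\{x_l\}$ has limit points and each of them is an equilibrium state.

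*Proof.* By ii, $F(x,x)=0$ and (L) holds. Along a closed sequence, $\sum_k\varphi(u_k,u_k)=\sum_k\varphi(u_{k+1},u_{k+1})$. So iii says that closed feasible sequences have nonnegative cost. Lemma 2c gives (U) and a Lipschitz potential. Apply Theorem 2 with $\alpha=1$, and Theorem 1 with $f=F$ and $\mu=0$. □

**Remark 2.** Condition iii follows from (C1) for $F$, since a feasible cycle can be repeated indefinitely. It also follows from the triangle inequalities imposed on $c$ and $\varphi$ in [3, Theorem 5]. On the other hand, that theorem gives no rate and does not require compactness, finite dimension, condition i, or Lipschitz continuity.
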